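# PAC Reinforcement Learning in Regular Decision Processes Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular decision processes with reachable and distinguishable states can be PAC-learned in polynomial time. The known algorithms discover the states incrementally, using those already found to find the next. We ask whether this can be avoided by a learner with polynomially many processors and all its episodes at hand. For a process with $n$ states, the incremental approach takes parallel time about $n$. We show, assuming the hardness of learning parities with low noise, that polylogarithmic parallel time is achievable if and only if $\mathsf{P}\subseteq\mathsf{NC}/\mathrm{poly}$. Moreover, parallel time $n^{0.99}$, times any polynomial in the remaining parameters, would give a polynomial parallel speed-up of all computations with small memory. These results do not depend on how the learner represents policies. For learners that rely only on statistics, we give an unconditional lower bound.

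## 1 Introduction

In a *regular decision process* (RDP), observations and rewards depend on the past through the state of a finite transducer [Brafman and De Giacomo, 2019]. Ronca and De Giacomo [2021] showed that a near-optimal policy can be learned in time polynomial in the number $n$ of transducer states and in a few other parameters, notably the inverse reachability and distinguishability of the states. Their algorithm relies on *state merging* for probabilistic automata [Ron *et al.*, 1998; Clark and Thollard, 2004; Balle *et al.*, 2013], as do its successors [Ronca *et al.*, 2022; Cipollone *et al.*, 2023; Deb *et al.*, 2025].

Ronca and De Giacomo attribute the efficiency of state merging to its being incremental. Once a state is known, all histories leading to it can be pooled, which provides enough data to identify its successors. They support this view by showing that one non-incremental method, the history clustering of Abadi and Brafman [2020], can need exponentially many episodes. This leaves a question open: *must every efficient learner be incremental?* The rest of their algorithm parallelises well. Episodes are collected independently, and planning takes few iterations for a fixed discount factor.

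We make the question precise by measuring *depth*, that is, parallel time with polynomially many processors. State merging can be implemented in depth about $n$. Our main result is that the exponent cannot be improved, unless noisy parities are easy to learn or all small-memory computations can be sped up by parallelism. This remains so if the depth may grow as any polynomial of the other parameters.

Parallel PAC learning was introduced by Vitter and Lin [1992], whose hardness results concern hypotheses of a prescribed form. Balcázar *et al.* [1996] determined the parallel time needed to learn deterministic automata with queries. There the obstacle is waiting for answers, whereas our learner holds from the start a sample that determines the transducer. Liu *et al.* [2025] exhibit decision processes where *executing* a good policy is sequential. In our processes the optimal policy can be executed in polylogarithmic depth, and planning is trivial.

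Our proof turns a program into an RDP whose transitions encode the run of the program. The difficulty is that the reduction must produce episodes of this RDP without running the program, although every state has to reveal itself in the observations. We address it in two steps. First, we design observations that distinguish all states and yet can be generated from a single noisy parity per long segment of an episode. Second, we simulate those noisy parities by a form of garbling [Yao, 1986]. The use of garbling to transfer sequentiality from worst-case computations follows Bitansky *et al.* [2016], and the encoding of parities in automata goes back to Kearns *et al.* [1994].

The appendix gives full proofs.

## 2 Preliminaries

**Regular Decision Processes.** We use the model of Ronca and De Giacomo [2021]. An RDP has finite sets of actions $A$, observations $S$ and rewards $R\subseteq[0,R_{\max}]$, and a discount factor $\gamma\in(0,1)$. Its dynamics are given by a transducer with initial state $q_0$ and transition function $\tau$. When action $a$ is taken in state $q$, an observation $s$ is drawn from a distribution that depends on $(q,a)$. The reward is a function of $(q,a,s)$, and the next state is $\tau(q,s)$. The agent does not see states.

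A *history* is a string of observations, and a *trace* is a string over $ASR$. An *episode* is a trace generated from $q_0$. We consider only histories that can occur, and we take the transducer to be minimal. A policy maps histories to distributions over actions. It is *$\epsilon$-optimal* if, after every history, its expected discounted reward is within $\epsilon$ of the best possible.

**Parameters.** Let actions be chosen uniformly. An RDP with $n$ states has *reachability* $\rho$ if every state is visited within $n$ steps with probability at least $\rho$. It has *distinguishability* $\mu$ if, for any two states, the probabilities of some trace from the two states differ by at least $\mu$. Its *degree of determinism* $\eta$ is the least non-zero probability of an observation given a state and an action.

**Circuits and Programs.** Circuits have fan-in two, and may be randomised and non-uniform. They toss biased coins up to an exponentially small error, which we ignore. The class $\mathsf{NC}/\mathrm{poly}$ consists of the problems with circuits of polynomial size and polylogarithmic depth.

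A *$(W,T)$-program* consists of initial values for $W$ one-bit registers and of $T$ NAND instructions, written over $\mathbb F_2$ as $c_w\leftarrow 1+c_{w'}c_{w''}$. Its output is the final value of $c_W$. Evaluating $(W,W)$-programs is $\mathsf P$-complete, since it includes the circuit value problem [Ladner, 1975].

We say that *small-memory programs admit a speed-up* if there is $\zeta>0$ such that, for all sufficiently large integers $a$, programs with $T=W^a$ can be evaluated by polynomial-size circuits of depth $O(T^{1-\zeta})$. No such speed-up is known. It would apply to iterated hashing and to repeated squaring, whose sequentiality is the basis of time-lock puzzles [Rivest *et al.*, 1996].

**Noisy Parities.** We write $\langle u,v\rangle$ for the inner product over $\mathbb F_2$, and $\chi_u(v)=(-1)^{\langle u,v\rangle}$. An *LPN sample* with secret $\mathbf s\in\mathbb F_2^\lambda$ and noise rate $\nu$ is a pair $(\mathbf a,\langle\mathbf s,\mathbf a\rangle+e)$, where $\mathbf a$ is uniform and $e\sim\mathrm{Ber}(\nu)$.

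**Assumption 1.** *For some constant $\theta\in(0,1)$, circuits of size $\mathrm{poly}(\lambda)$ have negligible advantage in distinguishing uniform strings from LPN samples with a uniform secret and noise rate $\lambda^{-\theta}$.*

The assumption extends to larger noise rates, by adding noise. It is stronger than the constant-noise assumption used by Ronca and De Giacomo. Any $\theta>0$ suffices for us, while the standard choice in public-key encryption is $\theta=1/2$ [Alekhnovich, 2003].

## 3 Parallel PAC-RL in RDPs

We begin with a process where learning appears to be sequential.

**Example 1.** Let $\mathbf z\in\mathbb F_2^D$ be secret. At step $t=1,2,\dots$ the agent observes $t$, a fair bit $x_t$, and a flag. The flag is raised with probability $1/(2D)$ if $t<D$, and surely if $t=D$. After a flag, the agent guesses a sign and then observes a sign $y$ with mean $\frac12\chi_{\mathbf z_{\le t}}(x_{\le t})$. It earns reward one if the guess equals $y$, and the process moves to a sink.

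The transducer stores the step, the flag and the running parity, so $n$, $1/\rho$, $1/\mu$ and $1/\eta$ are all $O(D)$. Given the first $t-1$ bits of $\mathbf z$, the episodes flagged at step $t$ reveal the next bit. Without the earlier bits, those episodes pose a noisy parity problem.

We single out the number of states, and bound the other parameters by one number $m$.

**Definition 1.** A *parallel learner* is a family of circuits of size $\mathrm{poly}(nm)$, indexed by $(A,\gamma,\epsilon,n,m)$, with the following property. Consider any RDP with at most $n$ states, with symbols of $O(\log nm)$ bits, and with
$$|A|,\ \tfrac1{1-\gamma},\ R_{\max},\ \tfrac1\rho,\ \tfrac1\mu,\ \tfrac1\eta,\ \tfrac1\epsilon\ \le\ m .$$
Given independent episodes of the uniform policy, of a number and length of its choice, the circuit outputs a description of an $\epsilon$-optimal policy with probability at least $0.9$. A second circuit of size $\mathrm{poly}(nm)$ samples the policy's action, given the description and a history of length at most $n$. The *depth* of the learner is the sum of the two depths.

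Descriptions can have any form. The second circuit must be counted, since otherwise the sample itself would serve as a description. State merging gives the following baseline.

**Theorem 1.** *There is a parallel learner of depth $\big(n+\frac1{1-\gamma}\big)\cdot\mathrm{polylog}(nm)$.*

Our main result says that its dependence on $n$ is essentially optimal.

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *A parallel learner of depth $\mathrm{polylog}(nm)$ exists if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.*
2. *If a parallel learner of depth $n^{1-\zeta}\cdot\mathrm{poly}(m)$ exists for some $\zeta\in(0,1)$, then small-memory programs admit a speed-up.*

*The hardness statements hold already for two actions, rewards in $\{0,1\}$, $\gamma=1/2$ and $\epsilon=1/100$. They also hold if the policy only has to be within $\epsilon$ of the optimal expected total reward of an episode.*

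In the hard RDPs, actions do not affect observations, and each reward is a known function of the action and the observation. Hence the agent would gain nothing by choosing its own exploration policy.

## 4 Hard RDPs via Chains of Keys

Example 1 keeps its secret by giving one signal per episode. This makes $1/\mu$ as large as $n$, so the example cannot separate the two parameters. We need a process that signals its state at every step, without giving away its transitions through correlations between nearby signals. The following functions make this possible.

Fix $L\ge2$, and let $N=2^\ell$ satisfy $L<N\le2L$. Let $V=\mathbb F_2^\ell$, which we identify with $\{0,\dots,N-1\}$ in real arithmetic.

**Lemma 1.** *There are functions $g_1,\dots,g_L:V\to[-1,1]$ such that:*

1. *$\sum_{j\in V}\prod_{t\in U}g_t(j)=0$ for every non-empty $U\subseteq[L]$;*
2. *$|g_t(j)|$ and $|g_t(j)-g_t(j')|$ are at least $1/(2N^3)$, for all $t$ and all $j\ne j'$.*

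Consider $L$ independent signs with means $g_1(j),\dots,g_L(j)$. Each of them separates all values of $j$. Yet for a uniform hidden $j$, which has only about $\log L$ bits, the signs are exactly independent and fair. Moment-matching mixtures of product distributions have been used for other lower bounds by Chen and Moitra [2019].

**The Construction.** Fix a bias $\beta\in[1/4,1/2]$ and *keys* $K=(K_1,\dots,K_T)$ in $\mathbb F_2^L$. Let $\kappa=1/(16LN)$, and let $u_*\in V$ be the first unit vector. The RDP $\mathcal P_K$ has actions $\pm1$, and it runs through $T$ *segments* of $L$ steps.

- The ordinary states are $(k,t,j,b)$ with $k\in[T]$, $t\in[L]$ and $j,b\in V$. The initial state is $(1,1,0,0)$.
- In state $(k,t,j,b)$ the reward is zero and the observation is $(k,t,x,v,y)$. Here $x,v\in V$ are uniform and independent, and $y$ is a sign with conditional mean $\kappa\,\chi_v(b)\,g_t(j)$.
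- Let $b'=b+K_k[t]\,x$. The next state is $(k,t+1,j,b')$ if $t<L$, and $(k+1,1,b',0)$ if $t=L$ and $k<T$. After the last segment it is the *guessing state* with sign $f=\chi_{u_*}(b')$.
- In a guessing state the observation is a sign with mean $\beta f$. The reward is one if the action equals the observation, and zero otherwise. The process then enters a sink, with its own observation and no reward.

Thus $b$ is a running sum determined by the current key, and it is masked by the completed sum $j$ of the previous segment. Unreachable states are discarded.

**Lemma 2.** *The RDP $\mathcal P_K$ has at most $5TL^3$ states, and $1/\rho$, $1/\mu$ and $1/\eta$ are at most $2^{13}L^7$.*

Only the bound on the number of states grows with $T$.

## 5 Hardness Analysis

We show that a parallel learner for the RDPs $\mathcal P_K$ can evaluate programs. The link between the two tasks is a chain in which each key encrypts linear functions of the next. Chains of keys were used for time-lock puzzles in the random oracle model by Mahmoody *et al.* [2011].

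**Definition 2.** Let $K_0=K_{T+1}=0$. For $k\in[T+1]$, the oracle $\mathcal O_k$ takes $\mathbf q\in\mathbb F_2^L$. It returns a fresh uniform $\mathbf p\in\mathbb F_2^L$ and the bit
$$o=\langle K_{k-1},\mathbf p\rangle+\langle K_k,\mathbf q\rangle+e,$$
where $e$ is a fresh independent bit with $\mathbb E(-1)^e=\beta$.

First, the oracles suffice to generate episodes. By Lemma 1, every non-constant Fourier term in the distribution of a segment's signs involves the previous key. We can therefore pick one term at random and realise it with one call. A call ties a segment to the previous one, but each segment needs a call with probability at most $1/2$, so chains of dependent calls are short. We write $x_k=(x_{k,1},\dots,x_{k,L})$ for the vectors $x$ observed in segment $k$.

**Lemma 3.** *For every $B\ge1$ there is a circuit with oracle gates, not depending on $K$, that samples an episode of $\mathcal P_K$ within variation distance $T2^{-B}$. It has size $\mathrm{poly}(TLB)$ and depth $B\cdot\mathrm{polylog}(TL)$. The same holds for sampling a history of length $TL$ conditioned on a given $x_T$.*

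Next, a good policy predicts the sign of the guessing state, which exposes the last key.

**Lemma 4.** *Suppose there is a parallel learner of depth $d(n,m)$, under either optimality criterion of Theorem 2. Then an oracle circuit of size $\mathrm{poly}(TL)$ and depth $d(5TL^3,2^{13}L^7)+\mathrm{polylog}(TL)$ outputs $K_T[L]$ with probability at least $0.8$, for every $K$. Each of its paths has $\mathrm{polylog}(TL)$ oracle gates.*

Finally, we let $K_k$ encode the registers of a program after $k$ instructions. The reduction cannot compute these keys in low depth, but it can imitate their oracles. Set
$$\nu=\frac1{4W},\qquad \lambda=\lceil(4W)^{1/\theta}\rceil,\qquad L=W(\lambda+1),\qquad \beta=\tfrac12(1-2\nu)^W. \tag{1}$$
Then $\nu\ge\lambda^{-\theta}$ and $\beta\in[1/4,1/2]$.

**Lemma 5.** *Let Assumption 1 hold, and let $T\le W^a$ for a constant $a$. There are randomised circuits $\widetilde{\mathcal O}_1,\dots,\widetilde{\mathcal O}_{T+1}$ of size $\mathrm{poly}(W)$ and depth $\mathrm{polylog}(W)$ that read a query, a $(W,T)$-program and a shared random string. The program and the string determine keys $K$ such that:*

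1. *the output of the program is $K_T[L]$ plus a fixed bit of the string;*
2. *for any sequence of programs, circuits of size $\mathrm{poly}(W)$ that are given $K$, but not the string, have negligible advantage in distinguishing the oracles $\widetilde{\mathcal O}_k$ from the oracles $\mathcal O_k$.*

The simulation replaces each NAND by a random affine function that errs with probability $1/4$ on every input, using the masked product of Beaver [1991]. This error becomes part of the oracle's noise. Each register also receives two noise bits, one for each value it might hold. The bit of the true value ends up in the oracle's noise. The other bit remains independent, and serves as the LPN noise that hides the simulation. LPN has been used for garbling, with a different goal, by Applebaum [2013].

Theorem 2 follows by running the circuit of Lemma 4 on the oracles of Lemma 5.

## 6 Learning from Statistics

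For a restricted kind of learner no assumption is needed. A *statistical learner* [Kearns, 1998] does not see episodes. It submits functions from episodes to $[-1,1]$, and receives their expectations under the uniform policy up to an adversarial error $\alpha$. It works in $r$ *rounds* if it submits the functions in $r$ batches. Its computation is unrestricted. A method that first estimates the frequencies of a fixed collection of events, and then clusters or factorises them, uses one round.

**Theorem 3.** *Let $\epsilon<1/4$. Suppose a statistical learner makes $Q$ queries in $r$ rounds, and returns an $\epsilon$-optimal policy with probability at least $0.9$ on each RDP of Example 1. Then $Q/\alpha^2\ge2^{\lfloor(D-1)/r\rfloor}$.*

Hence $\Omega(n/\log n)$ rounds are necessary when $Q$ and $1/\alpha$ are polynomial. The exponent is tight for the example, since a round can try all values of the next $\lceil D/r\rceil$ bits. The argument is an iterated form of the masked parity bound of Kasiviswanathan *et al.* [2011].

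## 7 Discussion

Ronca and De Giacomo's argument for building states incrementally concerned one competing algorithm. Theorem 2 covers all algorithms. For instance, consider training a sequence model of polynomial size by gradient steps, where the model and each step are computable in polylogarithmic depth. Under Assumption 1, and barring a speed-up of small-memory programs, $n^{0.99}\cdot\mathrm{poly}(m)$ steps do not suffice with any polynomial batch size. The proof uses the learner only to predict the last informative observation. So it also applies to next-symbol prediction for distinguishable acyclic probabilistic automata, the class of Ron *et al.* [1998].

The lower bound is comparable with the length of one episode of the hard RDP. It therefore matters most when episodes are logged, or are simulated in parallel. We do not know whether Theorem 2 holds under LPN with constant noise, or with a constant number of observations.

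## Appendix A: Proofs

### A.1 Proof of Theorem 1

We may assume $|A|\ge2$. A trace of length $i$ then has probability at most $2^{-i}$. So any two states differ by at least $1/m$ on a trace of length at most $i_0=\lceil\log_2m\rceil$. Call the vector of probabilities of such traces the *profile* of a state.

There are $(nm)^{O(\log m)}$ such traces. By Hoeffding's inequality and a union bound, some $N_0=\mathrm{poly}(nm)$ samples give an empirical profile with error at most $1/(5m)$ in every entry, except with exponentially small probability. Two accurate empirical profiles are within $1/(2m)$ in every entry exactly when they come from the same state. They have polynomially many non-zero entries, so they can be compared in polylogarithmic depth.

The learner maintains a set of *discovered* states, each with an empirical profile, starting from $q_0$. A discovered state is *expanded* once all its transitions are known and lead to discovered states. Each round uses a fresh batch of episodes of length $n+1+i_0$.

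1. Follow the known transitions along each episode, and cut it at the first unexpanded state, if one is met within $n$ steps.
2. Select the state $q$ at which most episodes are cut.
3. For each observation $s$ that follows a cut at $q$, estimate the profile of $\tau(q,s)$ from $N_0$ continuations.
4. Compare these profiles with each other and with those of the discovered states. Record the transitions and the new states, and mark $q$ as expanded.

Step 1 is a prefix computation over maps on at most $n$ states. Hence a round has polylogarithmic depth.

While an unexpanded state exists, each episode is cut with probability at least $\rho\ge1/m$. So, with high probability, at least a $1/(2nm)$ fraction of the batch is cut at $q$. Given the places of the cuts, the continuations are independent traces from the respective states. Every observation possible at $q$ has probability at least $1/m^2$. A polynomial batch therefore provides $N_0$ continuations for each of them. By induction and a union bound, $n$ rounds recover $\tau$ with probability at least $0.95$.

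For any inverse polynomial $\alpha$, polynomial batches also estimate the distribution of $(s,r)$ given $(q,a)$ within $\alpha$ in $L_1$, for all $q$ and $a$, with probability at least $0.95$. The optimal values of the RDP after a history are those of the Markov decision process on transducer states [Ronca and De Giacomo, 2021]. By contraction of the Bellman operator, $i$ iterations of value iteration on the estimated process give the optimal action values within
$$\alpha'=\frac{\alpha R_{\max}}{(1-\gamma)^2}+\frac{\gamma^iR_{\max}}{1-\gamma}.$$
The greedy policy is then $2\alpha'/(1-\gamma)$-optimal [Singh and Yee, 1994]. Thus $i=O(\log(m)/(1-\gamma))$ iterations, with $O(\log nm)$ bits of precision, suffice. Each has polylogarithmic depth. The resulting policy is a transducer, and it is evaluated by one more prefix computation. ∎

### A.2 Proof of Lemma 1

For $t\in[L]$, the function $\xi\mapsto\sum_{j=0}^{N-1}1/(j-\xi)$ runs from $-\infty$ to $+\infty$ on the interval $(t-1,t)$. Let $\xi_t$ be a zero in that interval, and define
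$$g_t(j)=\frac1{2N(j-\xi_t)} .$$
In the vanishing sum, every term other than that of an integer nearest to $\xi_t$ has absolute value at most $2$. The remaining term thus has absolute value at most $2N$, and so $|g_t|\le1$.

The $\xi_t$ are distinct. By partial fractions, $\prod_{t\in U}g_t$ is a linear combination of the functions $g_t$ with $t\in U$. Each of these sums to zero over $V$, which proves the first claim.

Since $|j-\xi_t|\le N$, we have $|g_t(j)|\ge1/(2N^2)$ and
$$|g_t(j)-g_t(j')|=\frac{|j-j'|}{2N\,|j-\xi_t|\,|j'-\xi_t|}\ge\frac1{2N^3}.\qquad∎$$

### A.3 Proof of Lemma 2

There are at most $TLN^2+3\le5TL^3$ states. Every possible observation has probability at least $1/(4N^2)$, which bounds $\eta$.

For distinguishability we use traces of length one. States belonging to different steps have disjoint sets of observations, which gives a gap of at least $1/(8N^2)$. The two guessing states have a gap of $\beta/2$. In state $(k,t,j,b)$, a given action followed by observation $(k,t,x,v,y)$ has probability
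$$\frac{1+y\,\kappa\,\chi_v(b)\,g_t(j)}{4N^2}.$$
Compare it with a different state $(k,t,j',b')$. If $j\ne j'$, take $v=0$. Otherwise take $v$ with $\chi_v(b)\ne\chi_v(b')$. In both cases Lemma 1 gives a gap of at least $\kappa/(8N^5)\ge2^{-13}L^{-7}$. In particular, the transducer is minimal.

At a fixed step, $(j,b)$ is a linear function of uniform bits. Each of its possible values therefore has probability at least $1/N^2$. Likewise, a reachable guessing state has probability at least $1/2$, and the sink has probability one. All states are reached within $TL+1$ steps, and there are at least $TL+2$ states. Hence $\rho\ge1/N^2$. ∎

### A.4 Proof of Lemma 3

**The signs of one segment.** Condition on all vectors $x$ and $v$ of the episode. The signs of different segments are then independent. Fix a segment $k$, let $(k,t,j,b_t)$ be its states, and let $v_t$ and $y_t$ be observed at its step $t$. Put $z_t=y_t\chi_{v_t}(b_t)$, and write $z_U=\prod_{t\in U}z_t$. The distribution of $z$ is
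$$P_j(z)=2^{-L}\prod_{t=1}^L\big(1+\kappa z_tg_t(j)\big).$$

Expand $g_t=\sum_{u\in V}\hat g_t(u)\chi_u$, where $|\hat g_t(u)|\le1$. A *term* $\omega$ consists of a set $U\subseteq[L]$ and vectors $u_t\in V$ for $t\in U$. Let
$$u_\omega=\sum_{t\in U}u_t,\qquad C_\omega=\prod_{t\in U}\kappa\,\hat g_t(u_t).$$
Fix a non-empty $U$. The coefficients $C_\omega$ with $u_\omega=0$ add up to the average of $\prod_{t\in U}\kappa g_t$ over $V$, which is zero by Lemma 1. Therefore
$$P_j(z)=2^{-L}\Big(1+\sum_{\omega:\,u_\omega\ne0}C_\omega\,z_U\,\chi_{u_\omega}(j)\Big). \tag{2}$$

Draw a random term by putting each $t$ in $U$ independently with probability $1/(2L)$, and choosing the $u_t$ uniformly. Call the segment *active* if $u_\omega\ne0$. This requires $U\neq\emptyset$, so it has probability at most $1/2$. For non-empty $U$,
$$\Pr(\omega)\ge\tfrac12(2LN)^{-|U|}\ge4\kappa^{|U|}\ge|C_\omega|/\beta .$$

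If the segment is inactive, draw $z$ uniformly. If it is active, draw a sign $\sigma$ with mean $C_\omega/(\beta\Pr(\omega))$, which lies in $[-1,1]$, and an independent bit $e$ with $\mathbb E(-1)^e=\beta$. Then draw $z$ uniformly subject to $z_U=\sigma(-1)^e\chi_{u_\omega}(j)$. Given an active $\omega$, the probability of $z$ is
$$2^{-L}\big(1+z_U\,\chi_{u_\omega}(j)\,C_\omega/\Pr(\omega)\big).$$
Averaging over $\omega$ gives exactly (2).

We restate this procedure in terms of $y$. In an inactive segment, $y$ is uniform. In an active one, recall that $j=\sum_tK_{k-1}[t]\,x_{k-1,t}$ and $b_t=\sum_{t'<t}K_k[t']\,x_{k,t'}$. (For $k=1$ we use a dummy $x_0$, since $K_0=0$.) Hence $y$ is uniform subject to $y_U=\sigma(-1)^o$, where
$$o=\langle K_{k-1},\mathbf p\rangle+\langle K_k,\mathbf q\rangle+e,\qquad \mathbf p[t]=\langle u_\omega,x_{k-1,t}\rangle,\qquad \mathbf q[t]=\sum_{t'\in U,\ t'>t}\langle v_{t'},x_{k,t}\rangle. \tag{3}$$

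**The whole episode.** First draw $\omega$, $\sigma$ and the vectors $v$ of all segments. Call $\mathcal O_{T+1}(0)$ to get $(\mathbf p,o)$. Use $(-1)^o$ as the observation of the guessing state, and draw each $x_{T,t}$ uniformly subject to $\langle u_*,x_{T,t}\rangle=\mathbf p[t]$. Then treat the segments $k=T,\dots,1$ as follows.

- If segment $k$ is inactive, draw its signs and $x_{k-1}$ uniformly.
- If it is active, compute $\mathbf q$ from $x_k$ by (3), and call $\mathcal O_k(\mathbf q)$ to get $(\mathbf p,o)$. Draw its signs uniformly subject to $y_U=\sigma(-1)^o$. Draw each $x_{k-1,t}$ uniformly subject to $\langle u_\omega,x_{k-1,t}\rangle=\mathbf p[t]$.

In each call, $\mathbf p$ is uniform and independent of the noise and of all earlier draws. Since $u_\omega$ and $u_*$ are non-zero, the vectors $x$ drawn from $\mathbf p$ have the same property. So all vectors $x$ and all noise bits are independent with the required distributions, and the observations are distributed as in $\mathcal P_K$. Actions, rewards and steps in the sink are added directly. To sample a history given $x_T$, omit the call to $\mathcal O_{T+1}$.

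**Depth.** The vector $x_{k-1}$ has to wait for $x_k$ only if segment $k$ is active. Segments are active independently. Except with probability $T2^{-B}$, no $B$ consecutive segments are active, and then $O(B)$ parallel passes complete all segments. Each pass has depth $\mathrm{polylog}(TL)$. The numbers $\hat g_t(u)$ are hard-wired. ∎

### A.5 Proof of Lemma 4

Use the learner with $\gamma=1/2$, $\epsilon=1/100$, $n=5TL^3$ and $m=2^{13}L^7$, as Lemma 2 permits. Sample its episodes in parallel by Lemma 3.

Also draw a uniform $x_T$, and obtain $x'_T$ by adding $u_*$ to its last vector. Sample histories $h$ and $h'$ of length $TL$ conditioned on $x_T$ and $x'_T$, respectively. Each is distributed as a random history of $\mathcal P_K$, independently of the episodes. The signs $f,f'$ of the guessing states they reach satisfy $ff'=(-1)^{K_T[L]}$. Evaluate the learned policy on $h$ and $h'$, and output $0$ exactly when the two actions agree.

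In a guessing state, action $f$ earns $(1+\beta)/2$ in expectation and action $-f$ earns $(1-\beta)/2$. There are no other rewards. Under either criterion, a successful policy thus plays $-f$ after a random history with probability at most $\epsilon/\beta\le0.04$.

With $B=O(\log TL)$, the sampling errors of Lemma 3 add up to at most $0.01$. The output is correct with probability at least $0.9-2\cdot0.04-0.01\ge0.8$. Oracle gates occur only in the samplers, which have polylogarithmic depth. ∎

### A.6 Proof of Lemma 5

**Keys.** Let $c^k\in\mathbb F_2^W$ be the register contents after $k$ instructions. Split each vector of $\mathbb F_2^L$ into $W$ blocks of $\lambda+1$ bits. The shared string consists of uniform vectors $M_k\in\mathbb F_2^L$ and $\mathbf s_{k,i}\in\mathbb F_2^\lambda$, for $k\in[T]$ and $i\in[W]$. Let $\Delta_{k,i}=(\mathbf s_{k,i},1)$ and
$$K_k=M_k+\big(c^k_1\Delta_{k,1},\dots,c^k_W\Delta_{k,W}\big).$$
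Then $c^T_W=K_T[L]+M_T[L]$, which is the first claim. The keys are uniform and independent of the secrets $\mathbf s_{k,i}$.

**Simulation.** The circuit $\widetilde{\mathcal O}_1$ executes the first instruction, computes $K_1$, and behaves exactly as $\mathcal O_1$. For $2\le k\le T$, let the $k$-th instruction be $c_w\leftarrow1+c_{w'}c_{w''}$. On a query $\mathbf q=(\mathbf q_1,\dots,\mathbf q_W)$, the circuit $\widetilde{\mathcal O}_k$ proceeds as follows, with fresh independent draws.

1. Compute $d_i=\langle\Delta_{k,i},\mathbf q_i\rangle$ for all $i$.
2. Draw uniform bits $r_1,r_2$. Compute the coefficients $F_0,\dots,F_W$ of the affine function
$$F(c)=F_0+\sum_iF_ic_i:=\sum_{i\ne w}d_ic_i+d_w+d_wr_2c_{w'}+r_1c_{w''}+r_1r_2 .$$
3. For each $i$, draw a uniform $\mathbf a_i\in\mathbb F_2^\lambda$ and bits $e_{i,0},e_{i,1}\sim\mathrm{Ber}(\nu)$. Set
$$\mathbf p_i=\big(\mathbf a_i,\ \langle\mathbf s_{k-1,i},\mathbf a_i\rangle+F_i+e_{i,0}+e_{i,1}\big).$$
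4. Return $\mathbf p=(\mathbf p_1,\dots,\mathbf p_W)$ and
$$o=\langle M_{k-1},\mathbf p\rangle+\langle M_k,\mathbf q\rangle+F_0+\sum_ie_{i,0}.$$

For $k=T+1$, do the same with $M_{T+1}=0$, all $d_i=0$, and arbitrary $w,w',w''$. These steps do not use the register contents, and they have polylogarithmic depth.

**The noise.** Let $k\ge2$ and $c=c^{k-1}$. The definition of the keys gives
$$\langle K_{k-1}+M_{k-1},\mathbf p\rangle=\sum_ic_i(F_i+e_{i,0}+e_{i,1}),$$
$$\langle K_k+M_k,\mathbf q\rangle=\sum_{i\ne w}d_ic_i+d_w+d_wc_{w'}c_{w''}.$$
Adding $F(c)$ to the second right-hand side leaves $(d_wc_{w'}+r_1)(c_{w''}+r_2)$. Also, $e_{i,0}+c_i(e_{i,0}+e_{i,1})=e_{i,c_i}$. So the answer satisfies
$$o=\langle K_{k-1},\mathbf p\rangle+\langle K_k,\mathbf q\rangle+e,\qquad e=(d_wc_{w'}+r_1)(c_{w''}+r_2)+\sum_ie_{i,c_i}, \tag{4}$$
$$\mathbf p_i=\big(\mathbf a_i,\ \langle\mathbf s_{k-1,i},\mathbf a_i\rangle+e_{i,1-c_i}\big)+\big(0,\ F_i+e_{i,c_i}\big). \tag{5}$$

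Given everything that precedes the call, the product in (4) is a product of two independent fair bits. Hence $\mathbb E(-1)^e=\frac12(1-2\nu)^W=\beta$. The first summand in (5) is a fresh LPN sample with secret $\mathbf s_{k-1,i}$. Its noise bit $e_{i,1-c_i}$ enters (4) and (5) only through that sample.

**Hybrids.** The simulation can equivalently be run by drawing $K$ and the secrets independently, and answering by (4) and (5). This description makes no use of the vectors $M_k$. It uses the register contents, which a circuit of polynomial size can compute.

For $k\in[T+1]$, let $H_k$ be the experiment in which oracles $1,\dots,k$ are real and the others answer by (4) and (5). Then $H_1$ is the simulation and $H_{T+1}$ is the real experiment.

Fix $k\le T$. In the simulation, the secrets $\mathbf s_{k,i}$ are used by oracle $k$, to compute the bits $d_i$, and by oracle $k+1$, in (5). In $H_k$ oracle $k$ is real and needs only $K$. So these secrets enter $H_k$ only through the LPN samples in (5).

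Replace those samples by uniform strings, for one secret at a time. Given the samples for one secret, the rest of the experiment can be run in size $\mathrm{poly}(W)=\mathrm{poly}(\lambda)$. By Assumption 1, each replacement changes the acceptance probability of the distinguisher negligibly.

After the $W$ replacements, oracle $k+1$ returns a uniform $\mathbf p$ that is independent of $e$ and of the past. By (4) it is now the real oracle, so we have reached $H_{k+1}$. There are $TW=\mathrm{poly}(\lambda)$ replacements in all, which proves the second claim. ∎

### A.7 Proof of Theorem 2

Suppose a parallel learner has depth $d(n,m)$. Fix $a$, let $T\le W^a$, and choose the parameters by (1). Then $L=W^{O(1)}$, with an exponent that depends only on $\theta$.

Given a $(W,T)$-program, draw the shared string. Run the circuit of Lemma 4 with the simulated oracles, and add $M_T[L]$ to its output. With the real oracles, that circuit returns $K_T[L]$ with probability at least $0.8$. This event can be tested in size $\mathrm{poly}(W)$ given $K$. By Lemma 5, for all large $W$ and all programs, we obtain the output of the program with probability at least $3/4$.

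Take the majority of polynomially many parallel copies, and fix coins that work for all programs of this size. We get deterministic circuits that evaluate $(W,T)$-programs in size $\mathrm{poly}(W)$ and depth
$$d(5TL^3,\,2^{13}L^7)+\mathrm{polylog}(W). \tag{6}$$

*Claim 1.* If $d$ is polylogarithmic, then (6) with $T=W$ gives $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Conversely, that inclusion puts the circuit value problem in $\mathsf{NC}/\mathrm{poly}$. The circuits of Theorem 1 can then be evaluated in polynomial size and polylogarithmic depth.

*Claim 2.* If $d(n,m)\le n^{1-\zeta}\cdot\mathrm{poly}(m)$, then (6) is $O(T^{1-\zeta}W^{a_0})$ for a constant $a_0$ that does not depend on $a$. For $T=W^a$ with $a\ge2a_0/\zeta$, this is $O(T^{1-\zeta/2})$. ∎

### A.8 Proof of Theorem 3

Rewards are determined by actions and observations. After averaging over the actions, a query is a family of functions $\phi_t(x,y)\in[-1,1]$, where $t$ is the time of the flag and $x\in\mathbb F_2^t$. The probability $w_t$ that the flag comes at time $t$ does not depend on $\mathbf z$.

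With $x$ and $y$ uniform and independent, let $\bar\phi_t=\mathbb E\,\phi_t(x,y)$ and $\hat\phi_t(u)=\mathbb E\,[\phi_t(x,y)\,y\,\chi_u(x)]$. The true value of the query is
$$\sum_tw_t\bar\phi_t+\tfrac12\sum_tw_t\,\hat\phi_t(\mathbf z_{\le t}),$$
and Parseval's identity gives $\sum_u\hat\phi_t(u)^2\le1$.

Let $B=\lfloor(D-1)/r\rfloor$, and draw $\mathbf z$ uniformly. In round $i$, answer with the second sum restricted to $t\le iB$. Given the learner's coins, the queries of round $i$ then depend only on the first $(i-1)B$ bits of $\mathbf z$. Conditioned on those bits, $\mathbf z_{\le t}$ is uniform over at least $2^B$ strings for each $t>iB$. Hence $\mathbb E\,\hat\phi_t(\mathbf z_{\le t})^2\le2^{-B}$.

By convexity, each answer has mean squared error at most $2^{-B}/4$. By Markov's inequality and a union bound, all answers are within $\alpha$ except with probability $Q2^{-B}/(4\alpha^2)$. Outside that event, the interaction agrees with that of a legal oracle, which gives the restricted answer when it is within $\alpha$ and the true value otherwise.

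Under the restricted answers, the returned policy does not depend on the last bit of $\mathbf z$. Consider the history with $x=0\cdots01$ and the flag at time $D$. The last bit determines the optimal action there, and the other action loses $1/2$. Since $\epsilon<1/4$, no policy is $\epsilon$-optimal for both values of the bit. Therefore $0.9\le\frac12+Q2^{-B}/(4\alpha^2)$, and so $Q/\alpha^2\ge2^B$. ∎
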